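# Sharp dimension thresholds for the limit law of least squares with a nonconvex, smooth-at-origin penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian penalty $\lambda\sum_j(1-e^{-\kappa b_j^2})$ is nonconvex and smooth at the origin. John, Vettam and Wu found the limit law of the corresponding least squares estimator for a fixed number $p$ of covariates, under tuning that makes the estimator asymptotically linear. We prove a finite-sample Gaussian approximation for the global minimizer that lets $p$ grow and lets the objective have many local minima. The design is deterministic, and the errors need only four moments and may be discrete. For balanced designs and penalties of bounded average size, the law of every standardized contrast is within $O(p/\sqrt n)$ of its law under normal errors. The law of the whole coefficient vector is approximated when $p^3/n\to0$. Examples with the Gaussian penalty show that the rate $p/\sqrt n$ and the two thresholds $p=o(n^{1/2})$ and $p=o(n^{1/3})$ cannot be improved. The upper bounds also cover SCAD, MCP and best subset selection.

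## 1. Introduction

Penalized least squares trades some bias for a reduction in variance. Nonconvex penalties such as SCAD (Fan and Li 2001) and MCP (Zhang 2010) limit the bias by flattening out at large coefficients. John, Vettam and Wu (2022) studied the Gaussian penalty, which flattens out in the same way but is smooth at zero. The same function appears in sparse recovery as the smoothed $\ell_0$ norm (Mohimani, Babaie-Zadeh and Jutten 2009).

Their main result follows Knight and Fu (2000). With $p$ and $\kappa$ fixed and $\lambda$ of order $\sqrt n$, the rescaled estimator converges to the minimizer of a criterion in which the score is replaced by a normal vector. Under that tuning the curvature of the penalty vanishes in the limit. Under stronger tuning the objective has competing minima, and the estimator is a discontinuous function of the data. Non-normal limits for thresholding estimators in fixed dimension are described by Pötscher and Leeb (2009). Our question is how large $p$ may be before the score can no longer be replaced by a normal vector.

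The available tools answer this only in special cases.

- For unpenalized contrasts it is enough that the largest leverage tends to zero (Huber 1973).
- For convex penalties the estimator is a Lipschitz function of the score, so Wasserstein bounds for the score pass to it (Bickel and Freedman 1983; Bonis 2020). Jumps destroy this argument.
- Normal approximation over convex sets holds when $p^{7/2}/n\to0$ (Bentkus 2005) and, up to logarithms, when $p^{5/2}/n\to0$ (Fang and Koike 2024). The events defined by a nonconvex estimator need not be convex.
- Entropic limit theorems (Bubeck and Ganguly 2018) apply to every statistic, but require a regular error density.

The closest general work is the Gaussian approximation of M-estimators by Imaizumi and Otsu (2020), together with the anti-concentration bounds of Belloni, Fang and Zhang (2024). A separate literature treats random designs with $p$ proportional to $n$ and describes averages over the coordinates (Han and Shen 2023; Vilucchio et al. 2025). To our knowledge, none of these determines the admissible dimension for a nonconvex global minimizer.

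We determine it. Let $h$ be the largest leverage, which is of order $p/n$ in a balanced design. Our main result, Proposition-3, bounds the error for any contrast by a multiple of $(ph)^{1/2}$, and the error for the whole vector by a multiple of $(p^2h)^{1/4}$. There are no logarithmic factors, and no assumption on the number or separation of local minima. The key step is a comparison of random signs with normal variables that is valid for all convex functions of at most quadratic growth.

Section 2 fixes notation. Section 3 proves the upper bounds and recovers the results of John, Vettam and Wu. Section 4 gives the matching examples, and a short discussion follows.

## 2. Background, notation, and the approximating law

We observe $y=X\beta+e$. The $n\times p$ matrix $X$ is nonrandom, has rank $p$, and has rows $x_i^T$. The errors are i.i.d. with mean zero and variance $\sigma^2>0$, and $\mu_4=\mathbb Ee_1^4/\sigma^4$.

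We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a matrix or tensor. The vectors $Z,G,G_1,G_2$ are standard normal in $\mathbb R^p$. The letter $C$ denotes an absolute constant that may change from line to line.

Let $\Sigma=X^TX$, with smallest eigenvalue $\Lambda$. Put $a_i=\Sigma^{-1/2}x_i$ and $h=\max_i|a_i|^2$. Then
$$\sum_i a_ia_i^T=I,\qquad \sum_i|a_i|^2=\sum_{i,k}(a_i\cdot a_k)^2=p.\tag{1}$$
In particular $h\ge p/n$. We call a sequence of designs *balanced* if $h=O(p/n)$.

A *penalty* is any lower semicontinuous function $\Pi:\mathbb R^p\to[0,\infty)$. The estimator $\hat\beta$ is any measurable global minimizer of $|y-Xb|^2+\Pi(b)$. The Gaussian penalty is
$$\Pi(b)=\lambda\sum_{j=1}^p\mathcal P_\kappa(b_j),\qquad \mathcal P_\kappa(u)=1-\exp(-\kappa u^2),\tag{2}$$
and for it we set $\omega=\lambda\kappa/\Lambda$.

Define the standardized score and estimation error by
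$$S=\sigma^{-1}\sum_ie_ia_i,\qquad \hat v=\sigma^{-1}\Sigma^{1/2}(\hat\beta-\beta).$$
Any contrast of $\hat\beta-\beta$, divided by its ordinary least squares standard error, equals $\theta\cdot\hat v$ for a unit vector $\theta$. Expanding the square shows that $\hat v$ maximizes $S\cdot v-Q(v)$, where
$$Q(v)=\frac{|v|^2}{2}+\frac{\Pi(\beta+\sigma\Sigma^{-1/2}v)-\Pi(\beta)}{2\sigma^2}.$$

The function $F_0(z)=\max_v\{z\cdot v-Q(v)\}$ is convex, and every maximizer is a subgradient of it. The maximizer is therefore unique for almost every $z$. Let $T(z)$ be a measurable choice of it. Our approximating law is that of $T(Z)$, which is the exact law of $\hat v$ under normal errors. It is obtained from the limit criterion of John, Vettam and Wu by keeping the penalty in place of its linearization.

The penalty enters the bounds through the number $B\ge0$ defined by
$$B^2=\frac1{p\sigma^2}\sup_b\Big\{\Pi(\beta)-\Pi(b)-\tfrac12|X(b-\beta)|^2\Big\}.$$
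Thus
$$Q(0)=0,\qquad Q(v)\ge \tfrac14|v|^2-\tfrac12pB^2.\tag{3}$$

**Remark 1.** For every penalty, $B^2\le\Pi(\beta)/(p\sigma^2)$. For the Gaussian penalty, the bound $|\mathcal P_\kappa'|\le\sqrt\kappa$ also gives $B^2\le\lambda^2\kappa/(2\Lambda\sigma^2)$. So, for fixed $\sigma$, $B$ is bounded in each of these cases:

- $\lambda=O(\sqrt n)$, $\kappa$ is fixed and $\Lambda\asymp n$;
- $\lambda$ is bounded and $\kappa$ is arbitrary;
- $\lambda$ times the number of nonzero coefficients is $O(p)$.

We also have $-4\kappa\exp(-3/2)\le\mathcal P_\kappa''\le2\kappa$, and both bounds are attained. Hence for $\Sigma=\Lambda I$ the objective is nonconvex exactly when $\omega>\exp(3/2)/2$.

For real random variables $U$ and $V$, let
$$d_{\rm Lip}(U,V)=\sup|\mathbb Eg(U)-\mathbb Eg(V)|,$$
where $g:\mathbb R\to[0,1]$ ranges over nondecreasing 1-Lipschitz functions. This distance metrizes weak convergence and is at most the Kolmogorov distance $d_K$. We write $d_{TV}$ for total variation distance and $W_2$ for quadratic Wasserstein distance. The Prokhorov distance $d_P(U,V)$ between random vectors is the infimum of the $\ell>0$ such that, for all closed sets $A$,
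$$\mathbb P(U\in A)\le\mathbb P(\operatorname{dist}(V,A)\le\ell)+\ell .$$

Finally, $\mathcal F(R)$ is the class of convex functions on $\mathbb R^p$ that have, at each $z$, a subgradient of norm at most $4|z|+R$. Its members satisfy
$$|F(z)-F(z')|\le\big(4\max(|z|,|z'|)+R\big)|z-z'|.\tag{4}$$

## 3. Gaussian Approximation Results for Penalized Least Squares Linear Regression

We prove three propositions. The first compares signs with normal variables on convex functions. The second extends the comparison to general errors. The third transfers it to the estimator.

Three devices in the proofs are borrowed. They are Gaussian interpolation (see Talagrand 2011), the extraction of a Bernoulli component from a random variable (see Aizenman, Germinet, Klein and Warzel 2009), and the addition of a test function to an objective in order to study its optimizer (see, for example, Montanari and Saeed 2022).

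**Proposition-1.** *Let $b_1,\dots,b_n\in\mathbb R^p$ satisfy $\sum_ib_ib_i^T=I$, and let $h_0=\max_i|b_i|^2$. Let $U=\sum_i\zeta_ib_i$, where the $\zeta_i$ are independent uniform signs. Then for every $F\in\mathcal F(R)$,*
$$|\mathbb EF(U)-\mathbb EF(Z)|\le Ch_0\sqrt p\,(\sqrt p+R).$$

**Proof.** Discard any zero $b_i$. The function $\mathbb EF(\cdot+\epsilon G)$ belongs to $\mathcal F(R+4\epsilon\sqrt p)$. By letting $\epsilon\downarrow0$ at the end, we may assume that $F$ is smooth and that its derivatives grow at most linearly.

Put $K=4\sqrt p+R$ and $N=K\sqrt p$. If $h_0>1/2$, the claim follows from (4), so assume $h_0\le1/2$. For $0\le t\le1$ set
$$\rho=\sqrt{1-t},\qquad Y_t=\rho U+\sqrt t\,G,\qquad \gamma(t)=\mathbb EF(Y_t).$$
Since $\mathbb E|Y_t|^2=p$, we have $\mathbb E|\nabla F(Y_t)|^2\le K^2$. Write $\partial_i=b_i\cdot\nabla$. Let $Y_{t,i}(s)$ be $Y_t$ with $\zeta_i$ replaced by the real number $s$, and put $\psi_i(s)=\mathbb E\,\partial_i^2F(Y_{t,i}(s))$. In Steps 1–3 we take $0<t<1$.

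*Step 1: a weighted bound on the Hessian.* Let $w_1,\dots,w_n$ be functions of $G$ of polynomial growth. The fundamental theorem of calculus in $s$ and the Cauchy–Schwarz inequality give
$$\frac\rho2\sum_i\int_{-1}^1\mathbb E\big[w_i\,\partial_i^2F(Y_{t,i}(s))\big]ds
=\mathbb E\Big[\nabla F(Y_t)\cdot\sum_iw_i\zeta_ib_i\Big]
\le K\Big(\sum_i|b_i|^2\,\mathbb Ew_i^2\Big)^{1/2}.\tag{5}$$
Let $H_k$ be the monic Hermite polynomial of degree $k$, whose squared Gaussian norm is $k!$. Gaussian integration by parts along $b_i$ gives
$$\psi_i^{(k)}(s)=\rho^k\Big(\frac{|b_i|^2}{t}\Big)^{k/2}\,\mathbb E\Big[H_k\Big(\frac{G\cdot b_i}{|b_i|}\Big)\,\partial_i^2F(Y_{t,i}(s))\Big].$$
By convexity, $\partial_i^2F\ge0$. Applying (5) with $w_i=|H_k(G\cdot b_i/|b_i|)|$, we obtain
$$\sum_i\int_{-1}^1|\psi_i^{(k)}(s)|\,ds\le2\sqrt{k!}\;\rho^{k-1}(h_0/t)^{k/2}N,\qquad k\ge0.\tag{6}$$

*Step 2: the derivative of the interpolation.* We have
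$$2\gamma'(t)=\mathbb E\operatorname{tr}\nabla^2F(Y_t)-\rho^{-1}\mathbb E[U\cdot\nabla F(Y_t)].$$
Use $\operatorname{tr}\nabla^2=\sum_i\partial_i^2$ and the identity in (5) with $w_i=1$. Then integrate by parts in $s$. This gives
$$\begin{aligned}
2\gamma'(t)&=\sum_i\Big\{\frac{\psi_i(1)+\psi_i(-1)}2-\frac12\int_{-1}^1\psi_i\Big\}
=\frac14\sum_i\int_{-1}^1(1-s^2)\psi_i''\\
&=\frac16\sum_i\{\psi_i'(1)-\psi_i'(-1)\}-\frac1{48}\sum_i\int_{-1}^1(1-s^2)^2\psi_i^{(4)}.
\end{aligned}\tag{7}$$
The first line of (7), together with (6) for $k=0$ and $k=2$, yields
$$\mathbb E\operatorname{tr}\nabla^2F(Y_t)\le CN/\rho\qquad(t\ge h_0).\tag{8}$$
The second line, together with (6) for $k=4$, yields
$$2|\gamma'(t)|\le\frac\rho3\Big|\sum_i\mathbb E[\zeta_i\partial_i^3F(Y_t)]\Big|+CN\frac{h_0^2}{t^2}.\tag{9}$$

*Step 3: cancellation in the third-order term.* Write $G=(G_1+G_2)/\sqrt2$ with $G_1,G_2$ independent, and put
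$$A=\mathbb E[\nabla^2F(Y_t)\mid\zeta,G_1]\succeq0,\qquad M=\sum_i\zeta_i\,(b_i\cdot G_1)\,b_ib_i^T .$$
Integration by parts in $G_1$ shows that
$$\sum_i\mathbb E[\zeta_i\partial_i^3F(Y_t)]=\sqrt{2/t}\;\mathbb E\operatorname{tr}(AM).$$
Integration by parts in $G_2$ shows that $A=\sqrt{2/t}\;\mathbb E[\nabla F(Y_t)G_2^T\mid\zeta,G_1]$. By Bessel's inequality, $\mathbb E\|A\|^2\le2K^2/t$.

In the expansion of $\mathbb E\operatorname{tr}M^4$, only terms with paired signs survive. For each of the three pairings, the trace of the product of the rank-one matrices is at most $|b_i|^2|b_k|^2(b_i\cdot b_k)^2$. Therefore
$$\mathbb E\operatorname{tr}M^4\le3\sum_{i,k}\mathbb E[(b_i\cdot G_1)^2(b_k\cdot G_1)^2]\,|b_i|^2|b_k|^2(b_i\cdot b_k)^2\le9h_0^4\,p .$$
Since $A\succeq0$, two applications of Cauchy–Schwarz give
$$|\operatorname{tr}(AM)|\le(\operatorname{tr}A)^{1/2}(\operatorname{tr}AM^2)^{1/2}\le(\operatorname{tr}A)^{1/2}\|A\|^{1/2}(\operatorname{tr}M^4)^{1/4}.$$
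For $t\ge h_0$, Hölder's inequality with exponents $2,4,4$ and (8) now give
$$\mathbb E|\operatorname{tr}(AM)|\le C(N/\rho)^{1/2}(K^2/t)^{1/4}\,h_0\,p^{1/4}=C\rho^{-1/2}Nh_0t^{-1/4}.$$
Substituting in (9), we find $|\gamma'(t)|\le CN(h_0t^{-3/4}+h_0^2t^{-2})$ on $[h_0,1)$. Hence $|\gamma(1)-\gamma(h_0)|\le CNh_0$.

*Step 4: the initial segment.* Take $t=h_0$. Jensen's inequality, the gradient inequality for convex functions and (8) give
$$0\le\mathbb EF(Y_{h_0})-\mathbb EF(\rho U)\le\sqrt{h_0}\,\mathbb E[G\cdot\nabla F(Y_{h_0})]=h_0\,\mathbb E\operatorname{tr}\nabla^2F(Y_{h_0})\le CNh_0.$$
By (4), $|\mathbb EF(U)-\mathbb EF(\rho U)|\le(1-\rho)N\le Nh_0$. Thus $|\gamma(h_0)-\gamma(0)|\le CNh_0$, which finishes the proof. ∎

Skewed errors cannot be compared with normal errors to this accuracy on convex functions. We therefore pass through an intermediate vector. It is close to $S$ on convex functions and close to $Z$ in total variation.

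**Proposition-2.** *Suppose $\mu_4<\infty$. There is a random vector $\tilde S$ such that*
$$d_{TV}(\tilde S,Z)\le C\sqrt{\mu_4ph}$$
*and, for all $R\ge0$ and all $F\in\mathcal F(R)$,*
$$|\mathbb EF(S)-\mathbb EF(\tilde S)|\le C\mu_4h\sqrt p\,(\sqrt p+R).$$

**Proof.** Take $\sigma=1$.

*Step 1: construction.* Let $e_i',e_i''$ be independent copies of the errors, and let $\zeta_i$ be independent signs. Put
$$\nu_i=\tfrac12(e_i'-e_i''),\qquad \bar\nu_i=\nu_i\mathbf 1\{\nu_i^2\le2\mu_4\},\qquad \xi_i=e_i'-\bar\nu_i .$$
The event $\{\nu_i^2\le2\mu_4\}$ is symmetric in $e_i'$ and $e_i''$. On it, $\xi_i+\zeta_i\bar\nu_i$ is a uniformly chosen one of the two copies. Off it, this variable equals $e_i'$. So we may take $e_i=\xi_i+\zeta_i\bar\nu_i$.

We have $\mathbb E\nu_i^2=1/2$ and $\mathbb E\nu_i^4=(\mu_4+3)/8\le\mu_4/2$. It follows that $\tau=\mathbb E\bar\nu_i^2$ lies in $[1/4,1/2]$. Also $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2=1-\tau$, and Jensen's inequality in $\zeta_i$ gives $\mathbb E\xi_i^4\le\mu_4$.

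Let $S'=\sum_i\xi_ia_i$ and $\Gamma=\sum_i\bar\nu_i^2a_ia_i^T$. By independence and (1),
$$\mathbb E\|\Gamma-\tau I\|^2\le\mu_4\sum_i|a_i|^4\le\mu_4ph.\tag{10}$$
On the event $\mathcal G=\{\|\Gamma-\tau I\|\le1/8\}$, define $\tilde S=S'+\Gamma^{1/2}G$. Off $\mathcal G$, define $\tilde S=S$.

*Step 2: convex functions.* Condition on all $(\xi_i,\bar\nu_i)$ and suppose that $\mathcal G$ holds, so that $I/8\preceq\Gamma\preceq I$. The vectors $b_i=\bar\nu_i\Gamma^{-1/2}a_i$ satisfy $\sum_ib_ib_i^T=I$ and $|b_i|^2\le16\mu_4h$, and
$$S=S'+\Gamma^{1/2}\sum_i\zeta_ib_i.$$
The function $z\mapsto F(S'+\Gamma^{1/2}z)$ belongs to $\mathcal F(R+4|S'|)$. Apply Proposition-1 and average, using $\mathbb E|S'|\le\sqrt p$. This proves the second claim.

*Step 3: total variation.* On $\mathcal G$ the eigenvalues of $\Gamma/\tau$ lie in $[1/2,3/2]$. The Kullback–Leibler divergence of $N(0,\Gamma)$ from $N(0,\tau I)$ is then at most $\|\Gamma/\tau-I\|^2/2$. By Pinsker's inequality, the conditional total variation distance between $\tilde S$ and $S'+\sqrt\tau G$ is at most $8\|\Gamma-\tau I\|$. Off $\mathcal G$ this bound is trivial. So (10) gives
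$$d_{TV}(\tilde S,S'+\sqrt\tau G)\le8\sqrt{\mu_4ph}.$$

Now let $f:\mathbb R^p\to[0,1]$ be measurable, and put $g(x)=\mathbb Ef(x+\sqrt\tau G)$. Bessel's inequality for the Hermite expansion gives $\|\nabla^kg(x)\|\le\sqrt{k!}\,\tau^{-k/2}$. For $0\le u\le1$ let
$$V_u=\sqrt u\,S'+\sqrt{(1-u)(1-\tau)}\,Z.$$
Writing now $\partial_i=a_i\cdot\nabla$, we have
$$\frac d{du}\mathbb Eg(V_u)=\frac12\sum_i\Big\{u^{-1/2}\,\mathbb E[\xi_i\partial_ig(V_u)]-(1-\tau)\,\mathbb E\partial_i^2g(V_u)\Big\}.$$
For a smooth function $\chi$ of one variable, Taylor expansion at zero gives
$$\mathbb E[\xi_i\chi(\xi_i)]=\mathbb E\xi_i^2\;\mathbb E\chi'(\xi_i)+\tfrac12\mathbb E\xi_i^3\;\mathbb E\chi''(\xi_i)+O\big(\mathbb E\xi_i^4\,\sup|\chi'''|\big),$$
with an absolute implied constant. Applying this to each $\xi_i$, conditionally on the other variables, yields
$$\frac d{du}\mathbb Eg(V_u)=\frac{\sqrt u}4\,\mathbb E\xi_1^3\;\mathbb E\sum_i\partial_i^3g(V_u)+O\Big(\mu_4\sum_i\sup|\partial_i^4g|\Big).\tag{11}$$
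Here $|\mathbb E\xi_1^3|\le\sqrt{\mu_4}$. The sum $\sum_i\partial_i^3g$ is the inner product of $\nabla^3g$ with $\sum_ia_i^{\otimes3}$, and by (1),
$$\Big\|\sum_ia_i^{\otimes3}\Big\|^2=\sum_{i,k}(a_i\cdot a_k)^3\le ph.$$
The remainder in (11) is at most $C\mu_4ph$. Integrating over $u$ gives
$$d_{TV}(S'+\sqrt\tau G,Z)\le C\big(\sqrt{\mu_4ph}+\mu_4ph\big).$$
Since $d_{TV}\le1$, the first claim follows. ∎

The next proposition is the main result.

**Proposition-3.** *Let $\Pi$ be any penalty and $\theta$ any unit vector. In (a)–(c), assume $\mu_4<\infty$ and put*
$$\delta=\mu_4(1+B)\,ph .$$

*(a) The contrast satisfies $d_{\rm Lip}(\theta\cdot\hat v,\ \theta\cdot T(Z))\le C\delta^{1/2}$.*

*(b) For the Gaussian penalty, $d_K(\theta\cdot\hat v,\ \theta\cdot T(Z))\le C\{(1+\omega)\delta\}^{1/3}$.*

*(c) The whole vector satisfies $d_P(\hat v,\ T(Z))\le C\{(1+B)\,p\,\delta\}^{1/4}$.*

*(d) Assume only that the variance is finite. Suppose that $p$ and the error law are fixed, $h\to0$, and $B$ is bounded. Then the distances in (a) and (c) tend to zero. So does the distance in (b) if $\omega$ is bounded.*

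**Proof.** Put $R=2\sqrt p\,(1+B)$. We use only the existence of a random vector $\tilde S$ and a number $\Delta>0$ such that
$$\sup_{F\in\mathcal F(R)}|\mathbb EF(S)-\mathbb EF(\tilde S)|\le\Delta,\qquad d_{TV}(\tilde S,Z)\le\sqrt\Delta.\tag{12}$$
By Proposition-2 we may take $\Delta=C\delta$. We prove (a)–(c) with $\Delta$ in place of $\delta$, and we may assume $\Delta\le1$.

*A perturbed objective.* For a continuous $\phi:\mathbb R^p\to[0,1]$ and $0<s\le1$, define
$$F_s(z)=\max_v\{z\cdot v-Q(v)+s\phi(v)\},\qquad D_s=\frac{F_s-F_0}{s}\in[0,1].$$
Let $v_s(z)$ be a maximizer. Evaluating each objective at the other's maximizer gives
$$\phi(\hat v)\le D_s(S),\qquad D_s(z)\le\phi(v_s(z)),\qquad z\cdot v_s(z)-Q(v_s(z))\ge F_0(z)-s\ge-1.\tag{13}$$
By (3), any $v$ with $z\cdot v-Q(v)\ge-1$ satisfies
$$(|v|/2-|z|)^2\le|z|^2+pB^2/2+1,$$
and hence $|v|\le4|z|+R$. Maximizers are subgradients, so $F_0$ and $F_s$ both belong to $\mathcal F(R)$. Apply the first part of (12) to these two functions and the second part to $D_s$. We get
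$$\mathbb E\phi(\hat v)\le\mathbb ED_s(Z)+\frac{2\Delta}s+\sqrt\Delta.\tag{14}$$

*Part (a).* Let $\phi(v)=g(\theta\cdot v)$, where $g:\mathbb R\to[0,1]$ is nondecreasing and $L$-Lipschitz with $L\ge1$. Put $v=v_s(z)$ and $v'=T(z+2sL\theta)$. Adding their optimality inequalities gives
$$s\{g(\theta\cdot v)-g(\theta\cdot v')\}\ge2sL(\theta\cdot v-\theta\cdot v').$$
The Lipschitz bound then forces $\theta\cdot v\le\theta\cdot v'$. So, by (13),
$$D_s(z)\le g\big(\theta\cdot T(z+2sL\theta)\big).$$
Since $d_{TV}(Z+2sL\theta,Z)\le sL$, it follows that $\mathbb ED_s(Z)\le\mathbb Eg(\theta\cdot T(Z))+sL$.

Take $s=\sqrt{\Delta/L}$ in (14). Then repeat the argument with $-\theta$ and $x\mapsto1-g(-x)$. The two inequalities give
$$|\mathbb Eg(\theta\cdot\hat v)-\mathbb Eg(\theta\cdot T(Z))|\le4\sqrt{L\Delta}.\tag{15}$$
The case $L=1$ is (a).

*Part (b).* This is where smoothness at the origin is used. By Remark 1, $\nabla^2Q\preceq(1+\omega)I$. Also $\nabla Q(T(z))=z$. Evaluating the objective for $z+w$ at the point $T(z)+w/(1+\omega)$ gives
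$$F_0(z+w)\ge F_0(z)+w\cdot T(z)+\frac{|w|^2}{2(1+\omega)}.$$
Exchange the roles of $z$ and $z+w$ and add the two inequalities. This gives
$$w\cdot\{T(z+w)-T(z)\}\ge\frac{|w|^2}{1+\omega}.$$
Thus $x\mapsto\theta\cdot T(z+x\theta)$ increases with slope at least $1/(1+\omega)$.

Condition on the component of $Z$ orthogonal to $\theta$. It follows that $\theta\cdot T(Z)$ falls in any interval of length $\ell$ with probability at most $(1+\omega)\ell$. Applying (15) to linear ramps of width $\ell\le1$ gives
$$d_K\le(1+\omega)\ell+4\sqrt{\Delta/\ell}.$$
The choice $\ell=\Delta^{1/3}(1+\omega)^{-2/3}$ proves (b).

*Part (c).* Put $\ell=\{(1+B)p\Delta\}^{1/4}$. We may assume $\ell\le1$. Let
$$s=\frac{\ell^3}{(1+B)p},\qquad \epsilon=\frac s\ell\le1.$$
For a nonempty closed set $A$, take $\phi(v)=(1-\operatorname{dist}(v,A)/\ell)_+$.

If $|v_s(z)-T(z)|\le\ell$, then (13) gives $D_s(z)\le\mathbf 1\{\operatorname{dist}(T(z),A)\le2\ell\}$. Otherwise, evaluate the objective for $z+\epsilon G$ at both $T(z)$ and $v_s(z)$. By (13),
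$$\mathbb EF_0(z+\epsilon G)-F_0(z)\ge\mathbb E\big(\epsilon G\cdot\{v_s(z)-T(z)\}-s\big)_+\ge s/13,$$
because $\mathbb E(g_0-1)_+>1/13$ for a standard normal variable $g_0$. The left side is nonnegative for every $z$, by convexity. So in both cases
$$D_s(z)\le\mathbf 1\{\operatorname{dist}(T(z),A)\le2\ell\}+\frac{13}s\{\mathbb EF_0(z+\epsilon G)-F_0(z)\}.$$
By (4), $\mathbb EF_0(\sqrt{1+\epsilon^2}\,Z)-\mathbb EF_0(Z)\le C\epsilon^2(1+B)p$. Therefore (14) gives
$$\mathbb P(\hat v\in A)\le\mathbb P(\operatorname{dist}(T(Z),A)\le2\ell)+\frac{C(1+B)ps}{\ell^2}+\frac{2\Delta}s+\sqrt\Delta .$$
Each of the last three terms is at most $C\ell$, which proves (c).

*Part (d).* By (4), condition (12) also holds with $\tilde S=Z$ and any $\Delta>(8\sqrt p+R)\,W_2(S,Z)$. Since $h\to0$, the Lindeberg–Feller theorem gives $S\to_dZ$. Both vectors have second moment $p$, so $W_2(S,Z)\to0$. The bounds just proved now give (d). ∎

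**Remark 2. (The fixed-dimensional results.)** The inequality $|\hat v|\le4|S|+R$ gives
$$\mathbb E|X(\hat\beta-\beta)|^2\le C\{p\sigma^2+\Pi(\beta)\}.$$
This contains the consistency statement of John, Vettam and Wu for $\lambda=o(n)$.

For their limit law, let $q_j=\kappa\beta_j\exp(-\kappa\beta_j^2)$. The equation $\nabla Q(T(z))=z$ and the bound $|\mathcal P_\kappa''|\le2\kappa$ imply
$$\big|T(z)-z+\lambda\sigma^{-1}\Sigma^{-1/2}q\big|\le\omega|T(z)|.$$
In their setting $p$, $\kappa$ and $\beta$ are fixed, $\Sigma/n\to\Sigma_0\succ0$, $h\to0$ and $\lambda/\sqrt n\to\lambda_0$. Then $B$ is bounded and $\omega\to0$, so Proposition-3(d) gives
$$\sqrt n(\hat\beta-\beta)\to_d\Sigma_0^{-1}(W-\lambda_0q),\qquad W\sim N(0,\sigma^2\Sigma_0).$$
This is their Proposition 2. Parts (a) and (c) place no condition on $\omega$, so they remain valid when this linearization fails.

**Remark 3. (What convexity gains.)** One could use the Wasserstein bound from part (d) in growing dimension as well. However, for the design of Section 4 with sign errors, $S$ lies on a lattice of spacing $2\sqrt h$. So $W_2(S,Z)$ is at least of order $\sqrt{ph}$, and that route gives at best $\Delta\asymp p\sqrt h$. It would require $p=o(n^{1/3})$ for contrasts and $p=o(n^{1/5})$ for the whole vector. Propositions 1 and 2 reduce $\Delta$ to order $ph$.

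## 4. Case studies: designs on which the thresholds are attained

Both examples use the Gaussian penalty and $\sigma=1$. Let $n=mp$, and split the observations into $p$ groups of size $m$. Let the $j$th column of $X_0$ be $m^{-1/2}$ times the indicator of group $j$. Then $X_0^TX_0=I$ and $h=1/m=p/n$. The coordinates $S_j$ of $X_0^Te$ are independent standardized sums of $m$ errors.

### Contrasts

**Proposition-4.** *Let $X=X_0$. Fix $\lambda,\kappa>0$ and an error law with $\mu_4<\infty$. Suppose that one of the following holds:*

*(i) $\mathbb Ee_1^3\ne0$;*

*(ii) the error law is supported on a lattice and $\lambda\kappa>\exp(3/2)/2$.*

*Then there are $c>0$ and $m_0$ with the following property. Whenever $m,p\ge m_0$, there are a vector $\beta$ and a unit vector $\theta$ such that*
$$d_{\rm Lip}(\theta\cdot\hat v,\ \theta\cdot T(Z))\ge c\min\{1,\ p/\sqrt n\}.$$

Here $B\le\sqrt\lambda$, so this matches the rate in Proposition-3(a).

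**Proof.** In this proof, constants may depend on $\lambda$, $\kappa$ and the error law. Let $\eta(x)$ minimize $(u-x)^2+\lambda\mathcal P_\kappa(u)$ over $u$. The function $\eta$ is nondecreasing, is uniquely determined off a countable set, and satisfies $|\eta(x)-x|\le\sqrt\lambda$.

Take $\beta=(b,\dots,b)$. For all but countably many $b$, ties have probability zero and $\hat\beta_j=\eta(b+S_j)$. Define
$$D(b)=\mathbb E\eta(b+S_1)-\mathbb E\eta(b+Z_1).$$
We first show that, for large $m$, we have $|D(b)|\ge c/\sqrt m$ on a set of $b$ of positive measure.

*Case (i).* Let $\psi(x)=\eta(x)-x=-\frac\lambda2\mathcal P_\kappa'(\eta(x))$. This function is bounded, tends to zero at infinity, and is nonzero for $|x|>\sqrt\lambda$. Gaussian convolution is injective, so $\bar\psi(b)=\mathbb E\psi(b+Z_1)$ is not identically zero. It tends to zero at infinity, so $\bar\psi'''$ is not identically zero either.

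Choose a smooth compactly supported $w$ with $\int w\bar\psi'''\neq0$. The function $\Psi(x)=\int w(b)\psi(b+x)\,db$ has bounded derivatives of all orders. Use the computation (11) in dimension one, with $\xi_i=e_i$ and $\tau=0$, first for $\Psi$ and then for $\Psi'''$. It gives the one-term Edgeworth expansion
$$\int wD=\mathbb E\Psi(S_1)-\mathbb E\Psi(Z_1)=\frac{\mathbb Ee_1^3}{6\sqrt m}\int w\bar\psi'''+O(1/m).$$
The claim follows.

*Case (ii).* By Remark 1, the scalar objective has negative second derivative on an interval that does not depend on $x$. The range of $\eta$ misses that interval, so $\eta$ has a jump of some size $J>0$.

By Chebyshev's inequality, $S_1$ puts mass at least $3/4$ on the $O(\sqrt m)$ points of its lattice in $[-2,2]$. It therefore has an atom of mass at least $c/\sqrt m$. Hence $b\mapsto\mathbb E\eta(b+S_1)$ has a jump of size at least $cJ/\sqrt m$, while $b\mapsto\mathbb E\eta(b+Z_1)$ is continuous. The claim holds on one side of this jump.

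*From the mean to the law.* Fix such a $b$ for which there are no ties. Let $k=\min(p,m)$. Let $\theta$ have its first $k$ entries equal to $k^{-1/2}$ and the others zero. Put
$$\mu=\mathbb E\eta(b+Z_1),\qquad U_j=\eta(b+S_j)-\mu,\qquad U_j^0=\eta(b+Z_j)-\mu.$$
Let $\Phi$ be the standard normal distribution function. The nonuniform Berry–Esseen inequality (Nagaev 1965) states that
$$|\mathbb P(S_1\le x)-\Phi(x)|\le C\,\mathbb E|e_1|^3\,m^{-1/2}(1+|x|)^{-3}.$$
The event $\{U_1\le x\}$ says that $S_1$ lies in a half-line whose endpoint is within $2\sqrt\lambda$ of $x$. Consequently
$$|\mathbb P(U_1\le x)-\mathbb P(U_1^0\le x)|\le Cm^{-1/2}(1+|x|)^{-3}.\tag{16}$$
In particular, $|D(b)|\le C/\sqrt m$.

Let $V_j=k^{-1/2}\big(\sum_{l<j}U_l+\sum_{j<l\le k}U_l^0\big)$. Since $k\le m$, we have $\mathbb EV_j^2\le C$, and so $\mathbb E\Phi'(V_j)\ge c$. Write
$$\mathbb E\Phi(V_j+x/\sqrt k)=\mathbb E\Phi(V_j)+xk^{-1/2}\,\mathbb E\Phi'(V_j)+r_j(x),\qquad |r_j'(x)|\le|x|/k.$$
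By (16) and integration by parts, $|\mathbb Er_j(U_j)-\mathbb Er_j(U_j^0)|\le C/(k\sqrt m)$. Replacing the summands one at a time therefore gives
$$\Big|\mathbb E\Phi\Big(k^{-1/2}\sum_{j\le k}U_j\Big)-\mathbb E\Phi\Big(k^{-1/2}\sum_{j\le k}U_j^0\Big)\Big|\ge c\sqrt k\,|D(b)|-\frac C{\sqrt m}.$$
For large $k$, the right side is at least $c\sqrt{k/m}=c\min\{1,p/\sqrt n\}$. The function $x\mapsto\Phi(x-\sqrt k(\mu-b))$ is admissible in the definition of $d_{\rm Lip}$, which finishes the proof. ∎

### The whole coefficient vector

**Proposition-5.** *Let $m$ and $p$ be even, and let the errors be uniform signs. There are a design with $h=p/n$, a vector $\beta$, and a Gaussian penalty with $B\le1$ such that*
$$d_P(\hat v,T(Z))\ge\min\Big\{\frac12,\ 1-\exp\Big(-\sqrt{p^3/(8n)}\Big)-\frac pn\Big\}.$$

**Proof.** Take $\lambda=(1-1/n)^2$ and $\beta=(-1,1,\dots,-1,1)$. Let $X=X_0M$, where $M^{-1}$ is block diagonal with blocks
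$$\begin{pmatrix}1&1/\kappa\\1&-1/\kappa\end{pmatrix}.$$
The leverages are those of $X_0$, and $B^2\le\lambda\le1$.

We use the coordinates $v=M(b-\beta)$. They differ from $\Sigma^{1/2}(b-\beta)$ by an orthogonal map, which does not change $d_P$. The objective splits into $p/2$ blocks. Up to a constant, each block equals
$$|v-z|^2-\lambda\exp\{-\kappa(v_1-1+v_2/\kappa)^2\}-\lambda\exp\{-\kappa(v_1+1-v_2/\kappa)^2\},$$
where $z\in\mathbb R^2$ is the corresponding block of $X_0^Te$.

Keep $n$, $p$ and $z$ fixed, and let $\kappa\to\infty$. The block objective converges pointwise to
$$|v-z|^2-\lambda\mathbf 1\{|v_1|=1\}.$$
Along any convergent sequence of arguments, its lower limit is at least the value of this function at the limit point. Its minimizers stay within $\sqrt2$ of $z$. Hence every limit point of minimizers minimizes the limiting function. That function has the following two properties.

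- If $z_1=0$, its unique minimizer has $v_1=0$, because $\lambda<1$.
- If $|z_1|>1/n$, all its minimizers have $|v_1|\ge1$. Indeed, the only candidates for $v_1$ are $z_1$ and $\pm1$, and $(1-|z_1|)^2<\lambda$ when $1/n<|z_1|\le1$.

Let $A$ be the set of $v\in\mathbb R^p$ with $|v_j|\le1/4$ for some odd $j$. Under sign errors the score takes finitely many values, and $\mathbb P(S_j=0)\ge(2m)^{-1/2}$. So for all large $\kappa$,
$$\mathbb P(\hat v\in A)\ge1-\{1-(2m)^{-1/2}\}^{p/2}\ge1-\exp(-p/\sqrt{8m}).$$
Under normal errors, dominated convergence gives
$$\limsup_{\kappa\to\infty}\mathbb P\big(\operatorname{dist}(T(Z),A)\le\tfrac12\big)\le\frac p2\,\mathbb P(|Z_1|\le1/n)<\frac pn .$$
Since $p/\sqrt{8m}=\sqrt{p^3/(8n)}$, any sufficiently large $\kappa$ gives the stated bound. ∎

## Conclusions and brief discussion

We extended the limit theorem for least squares with the Gaussian penalty to growing dimension and to tuning under which the objective stays nonconvex. Consider balanced designs with $B$ and $\mu_4$ bounded. The score may be replaced by a normal vector in the law of every contrast if $p^2/n\to0$. It may be replaced in the law of the whole estimator if $p^3/n\to0$. Neither condition can be weakened over this class, and the rate $p/\sqrt n$ for contrasts is optimal. Apart from the Kolmogorov bound, the upper bounds hold for every lower semicontinuous nonnegative penalty.

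Some questions are left open. We do not claim that the exponents $1/3$ and $1/4$ in Proposition-3(b) and (c), or the dependence on $B$, are optimal. Proposition-5 uses an ill-conditioned design, so the whole-vector threshold for the Gaussian penalty may be larger on well-conditioned designs. Finally, the results concern global minimizers and do not describe the local minimizer that a particular algorithm may return.
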